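# Optimizing the F-Measure with Linear Plug-in Rules: Consistency versus the Size of the Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

The plug-in classifier EFP maximizes the multi-label $F_\beta$-measure consistently by relabeling the data for a set of multinomial regression tasks. Its simpler relative LFP is inconsistent, but with linear models it is asymptotically optimal when the $m$ labels are conditionally independent with logistic marginals. We ask how large a reduction must be to have both properties. We allow arbitrary randomized relabelings, each fitted on all examples, and any inference rule fixed before training. For $m\ge 4+2\beta^2$, we show that one of the tasks must have at least $2^m$ classes. If a sufficiently small asymptotic regret $\varepsilon$ is tolerated on independent logistic labels, the least total number of classes is $\exp(\Theta(\ell\log(em/\ell)))$, where $\ell=\min\{m,\log(1/\varepsilon)\}$. These worst-case lower bounds use rare instances with large feature values. For EFP itself, we also construct separable data with features in $\{-1,0,1\}$ on which linear models give an asymptotic $F_\beta$-measure of $O(m^{-1/3})$, whereas structured SVMs are perfect. Finally, we show that $O(m^2)$ classes suffice for both properties if tasks may be trained on label-dependent subsets of the examples.

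## 1. Introduction

In applications of multi-label classification such as document indexing or image annotation, a predicted label set is commonly evaluated by the $F_\beta$-measure. This measure does not decompose over the $m$ labels. Nevertheless, its Bayes classifier depends on only $m^2+1$ parameters of the conditional label distribution (Dembczyński et al., 2011).

Dembczyński et al. (2013) estimate these parameters by separate multinomial regressions. They prove that the resulting classifier, EFP, is consistent, and that the structured SVMs RML and SML of Petterson & Caetano (2010; 2011) are not. They also consider LFP, which estimates the marginals and treats the labels as independent. Later work has quantified the regret caused by this assumption (Waegeman et al., 2014) and introduced other consistent methods of quadratic size (Nowak-Vila et al., 2019; Zhang et al., 2020). Zhang (2026) shows that every consistent convex surrogate for $F_1$ needs $\Omega(m^2)$ outputs. If only consistency is required, the size of EFP is therefore of optimal order.

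Consistency refers to unrestricted scoring functions, whereas these methods are often run with linear ones. Long & Servedio (2013) show for multi-class problems that a consistent loss can then fail on separable data on which an inconsistent loss succeeds. Zhang & Agarwal (2020) repair such failures by changing the class of scoring functions. In the multi-label case, bounds for restricted classes are available (Mao et al., 2024), but they contain gap terms that need not vanish for linear models.

We consider the most basic linear model of multi-label data, namely independent labels with logistic marginals. LFP is asymptotically optimal here, and one would like a consistent method to retain this property. As our main result, we show that a reduction of the EFP type can do so only if it contains a task that determines the whole label vector, as the label powerset task does. This holds for every fixed inference rule, including rules that first repair conflicting estimates. The additional requirement thus raises the necessary size from order $m^2$ to $2^m$. We also give matching bounds on the logarithm of the size when a small regret is allowed. Finally, we show that quadratic size is restored if a task may discard examples.

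Our lower bounds build on two known observations. Convex losses are sensitive to rare, distant points (see, e.g., Ben-David et al., 2012), and pooling classes in a multinomial logit model is tied to equality of their slopes (Cramer & Ridder, 1991). We use distant points, labeled by the true model, to determine exactly what each relabeled task retains.

## 2. Multi-Label Classification and the $F_\beta$-Measure

Let $\mathcal Y=\{0,1\}^m$, and identify label vectors with sets of labels. We fix $\beta>0$ and write $b=\beta^2$ and $s_y=\sum_i y_i$. Constants in asymptotic notation may depend on $\beta$, and logarithms are natural. The $F_\beta$-measure is

$$F(y,h)=\frac{(1+b)\sum_i y_ih_i}{b\,s_y+|h|},\qquad F(\emptyset,\emptyset)=1 .$$

For a distribution $P$ on $\mathcal Y$, let $U_P(h)=\mathbb E_PF(Y,h)$ and $\operatorname{reg}_P(h)=\max_{h'}U_P(h')-U_P(h)$. The set of maximizers of $U_P$ is denoted $\mathcal B(P)$. The regret of a classifier $h(\cdot)$ is the expectation of $\operatorname{reg}_{P(\cdot\mid X)}(h(X))$.

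Let $\theta(P)$ consist of $P(\emptyset)$ and the numbers $p_{is}=P(Y_i=1,\,s_Y=s)$ for $1\le i,s\le m$. Then

$$U_P(\emptyset)=P(\emptyset),\qquad U_P(h)=(1+b)\sum_{i\in h}\sum_{s=1}^m\frac{p_{is}}{bs+|h|}\quad(h\neq\emptyset).\tag{1}$$

The GFM procedure of Dembczyński et al. (2011) maximizes (1) for a supplied parameter vector. If the supplied vectors converge to $\theta(P)$, its predictions eventually lie in $\mathcal B(P)$.

## 3. Reductions to Multinomial Regression

A *task* replaces each example $(x,y)$ by $(x,c)$, where the class $c$ is drawn from a distribution $K(\cdot\mid y)$ on a finite set. We say that $y$ *produces* $c$ if $K(c\mid y)>0$, and we assume that every class is produced by some $y$. The class distribution induced by $P$ is denoted $KP$.

**Definition 1.** A *reduction* consists of tasks $K_1,\dots,K_T$ and a measurable *decoder*, which maps $T$ vectors of class probabilities to a prediction in $\mathcal Y$. Its *size* is the total number of classes. It is *consistent* if, for every $P$, the decoder takes values in $\mathcal B(P)$ on all strictly positive inputs in some neighborhood of $(K_1P,\dots,K_TP)$.

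The excess logistic risk of outputs $q_j$ at a given instance is $\sum_j\mathrm{KL}(K_jP\,\|\,q_j)$. This is therefore the notion of consistency used by Dembczyński et al. (2013).

EFP has the tasks $c=y_is_y$ for $i=1,\dots,m$ and the task $c=[\![y=\emptyset]\!]$. It decodes by GFM and has size $m^2+m+2$. LFP has the tasks $c=y_i$ and returns a Bayes prediction for the estimated product distribution. The label powerset method has the single task $c=y$. The definition also includes the binary reduction of Zhang et al. (2020), binary output codes, and relabeling by a randomly chosen relevant label.

A *linear model* for a task has the form $q(c\mid x)\propto\exp(u_c+w_c\cdot x)$. To study infinite sample performance, we consider *minimizing sequences*. These are sequences of linear models along which the logistic risk of each task tends to its infimum over linear models.

**Definition 2.** A distribution on $\mathbb R^d\times\mathcal Y$ is *independent logistic* if $\mathbb E\|X\|<\infty$, the labels are independent given $X$, and their log-odds are affine in $X$. The *linear regret* $\rho$ of a reduction is the supremum, over all such distributions and all minimizing sequences, of the limit superior of its regret.

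We use two standard facts. First, suppose that the true class probabilities of a task form a linear model, so that the task is *well specified*. Its excess risk is then an expected KL divergence, and its outputs converge in probability to the true ones. By passing to almost surely convergent subsequences and using Fatou's lemma, we may prove upper bounds on $\rho$ one instance at a time. In particular, LFP and the label powerset method have $\rho=0$.

Second, suppose that $X$ has finite support and that every class has positive probability at every support point. Fix the score of one class at zero. The risk is then strictly convex and coercive in the scores on the support. All minimizing sequences therefore converge on the support to the same model, which we call the *linear fit*. Our lower bounds use finitely supported distributions and hold for every minimizing sequence.

## 4. The Exact Plug-in Classifier on Separable Data

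We start with an example in which linear models reverse the comparison between EFP and structured SVMs. It has no label noise and no large feature values.

**Theorem 1.** *For infinitely many $m$, there is a distribution with features in $\{-1,0,1\}$, in which each label is a threshold function of one feature, with the following property. As their surrogate risks approach the infimum over affine scores, the expected $F_\beta$-measure of LFP, RML and SML tends to $1$, while that of EFP is eventually $O(m^{-1/3})$.*

*Proof.* Let $a$ be a large integer and $n=\lceil4b+2\rceil a^2$. The features are $x_0,\dots,x_n$. For each sign $\xi=\pm1$, we introduce one *marker* label $[\![\xi x_0=1]\!]$ and, for each $j\ge1$, a group of $a$ identical labels $[\![\xi x_j=1]\!]$. Thus $m=2na+2=\Theta(a^3)$.

With probability $1-1/a$, the instance is *sparse*: $x=\pm e_0\pm e_j$, with uniform signs and uniform $j\ge1$. It then has $a+1$ relevant labels. Otherwise, it is *dense*: $x_0=0$ and the other features are independent uniform signs. It then has $na$ relevant labels.

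The scores $2\xi x_j-1$ separate every label with margin at least $1$. Hence the structured hinge risk can be made zero, with no pairwise terms. Since it bounds the expectation of $1-F$ from above, the claim follows for RML and SML. Separability also implies that the marginals of LFP converge to the true labels.

Now consider the EFP task of a label in group $(j,\xi)$. Given that this label is relevant, the instance is sparse with probability

$$\pi=\frac{1-1/a}{1-1/a+n/a}\le\frac an\le\frac1{2D},\qquad D=b(a+1)+1 .$$

By the chain rule, the logistic risk of the task is a sum of three terms:

1. the risk of predicting whether the class is nonzero;
2. on relevant instances, the risk of predicting that a nonzero class belongs to $\{a+1,na\}$;
3. on relevant instances, the binary logistic risk of distinguishing these two classes.

Both classes have the conditional feature mean $\xi e_j$. The gradient of the third term therefore vanishes at the constant prediction $\pi$, which by strict convexity is its unique minimizer on the relevant instances. The first two terms can be sent to zero without changing the third. To do so, give class $0$ the score $L(1-2\xi x_j)$, give the unused classes the score $-L$, and let $L\to\infty$.

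Consequently, along any minimizing sequence, the estimates of a relevant group label tend to $p_{i,a+1}=\pi$ and $p_{i,na}=1-\pi$. The remaining tasks are separable, so a relevant marker has $p_{i,a+1}\to1$. All other parameters in (1) tend to zero.

Consider the limiting value of (1) at a sparse instance. Irrelevant labels only increase the denominators, and the relevant marker contributes more than any group label. Thus every maximizer consists of the marker and some number $k\le a$ of relevant group labels. Its value, less the value of the marker alone, is

$$\frac{(1+b)k}{D+k}\left[\pi-\frac1D+\frac{(1-\pi)(D+k)}{bna+1+k}\right].$$

Here $\pi-1/D\le-1/(2D)=-\Theta(1/a)$, and the last term is $O(a^{-2})$. For large $a$, the marker alone is therefore the unique maximizer, and EFP eventually predicts it. The expected $F_\beta$-measure of EFP is then at most $(1+b)/D+1/a=O(m^{-1/3})$. □

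## 5. Lower Bounds for Consistent Reductions

One may try to improve EFP by changing its tasks or its decoder. The following notion governs what such changes can achieve.

**Definition 3.** A task *reveals* label $i$ if any two vectors that produce a common class agree in coordinate $i$. A set of labels is *covered* by a reduction if a single task reveals all its members.

A task that reveals a set $A$ has at least $2^{|A|}$ classes. Hence

$$\text{size}\ \ge\ \text{number of covered sets}.\tag{2}$$

For $x\in\mathbb R^m$, let $P_x$ be the product distribution with marginals $1/(1+e^{-x_i})$. We first show that rare instances can make a task ignore all features except those of its revealed labels.

**Lemma 1.** *Let $\nu$ be a distribution whose finite support affinely spans $\mathbb R^m$, and let $Q=\mathbb E_\nu P_X$. Let $\omega_n$ be uniform on the points $\pm n^2e_i$. Draw $X$ from $(1-\frac1n)\nu+\frac1n\omega_n$ and $Y$ from $P_X$. If $A$ is the set of labels revealed by a task $K$, then its linear fit $q_n$ satisfies, for $x$ in the support of $\nu$,*

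$$q_n(\cdot\mid x)\to KP_x^A,\qquad\text{where }P_x^A(y)=P_x(y_A)\,Q(y_{A^c}\mid y_A).$$

*Proof.* Each class $c$ determines a pattern $v(c)\in\{0,1\}^A$. Let $\kappa(c)>0$ be the probability of $c$ given $Y_A=v(c)$ when $Y\sim Q$. The claimed limit is

$$q^\circ(c\mid x)=P_x(Y_A=v(c))\,\kappa(c).$$

This is a linear model with scores $\log\kappa(c)+v(c)\cdot x_A$. At every $x$, its expected loss is at most $M=m\log2+\max_c\log(1/\kappa(c))$. Write $L_\mu$ for the logistic risk when $X\sim\mu$. Comparing $q_n$ with $q^\circ$ gives

$$L_\nu(q_n)\le L_\nu(q^\circ)+\frac M{n-1},\qquad L_{\omega_n}(q_n)\le nM.\tag{3}$$

The first inequality bounds all score differences on the support of $\nu$. This support affinely spans $\mathbb R^m$, so the parameters of $q_n$ are bounded once the score of one class is fixed at zero. Let $q$, with parameters $(u_c,w_c)$, be any subsequential limit. It suffices to show that $q=q^\circ$ on the support of $\nu$.

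Suppose that $y$ produces $c$ and $y_i=1$. At $x=n^2e_i$ we have $P_x(y)\ge2^{-m}$, so the second inequality in (3) gives $-\log q_n(c\mid x)=O(n)$. This loss is at least the score of any class $c'$ minus the score of $c$. Dividing by $n^2$ and taking limits, we obtain $w_{ci}=\max_{c'}w_{c'i}$. If $y_i=0$, the point $-n^2e_i$ similarly gives $w_{ci}=\min_{c'}w_{c'i}$. After subtracting a common linear function from all scores, we thus have numbers $\lambda_i\ge0$ such that

$$w_{ci}=\lambda_iy_i\quad\text{whenever } y \text{ produces } c.\tag{4}$$

If $i\notin A$, some class is produced with both values of $y_i$, and so $\lambda_i=0$. Therefore $q(c\mid x)=q(v(c)\mid x)\,\kappa'(c)$, where the distribution $\kappa'$ of the class given its pattern does not depend on $x$. The difference $L_\nu(q)-L_\nu(q^\circ)$ is then a sum of two expected KL divergences. One compares $P_x(Y_A=\cdot)$ with the fitted pattern distribution, and the other compares $\kappa$ with $\kappa'$. By (3), both vanish. □

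We next choose $\nu$ so that the outputs at one instance approach the correct outputs for a different label distribution. Consistency then dictates the prediction.

**Lemma 2.** *Consider a consistent reduction. Let $P$ be a product distribution, and let $R$ have the same marginal distribution as $P$ on every covered set. For $0<\alpha<1$ and $Q=(1-\alpha)P+\alpha R$,*

$$\rho\ \ge\ (1-\alpha)\min_{h\in\mathcal B(Q)}\operatorname{reg}_P(h).$$

*Proof.* Assume first that $P$ and $R$ have full support, and write $P=P_{x^0}$. As $L\to\infty$, the $2^m$ vectors $P_x$ with $x\in\{-L,L\}^m$ tend to the standard basis of $\mathbb R^{\mathcal Y}$. For large $L$ they form a basis in which $R$ has positive coordinates. Thus $R=\mathbb E_{\nu'}P_X$ for a distribution $\nu'$ with support $\{-L,L\}^m$.

Apply Lemma 1 to $\nu=(1-\alpha)\delta_{x^0}+\alpha\nu'$, whose label marginal is $Q$. For the revealed set $A$ of any task, $P(y_A)=Q(y_A)$, and hence $P_{x^0}^A=Q$. The linear fits at $x^0$ therefore tend to $(K_1Q,\dots,K_TQ)$. For large $n$, consistency implies that every minimizing sequence eventually predicts an element of $\mathcal B(Q)$ at $x^0$. This instance has mass at least $(1-1/n)(1-\alpha)$, which proves the bound.

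In general, flip each label independently with probability $\eta>0$ under both $P$ and $R$. This preserves the hypotheses and gives full support. For small $\eta$, the Bayes set of the perturbed mixture is contained in $\mathcal B(Q)$. The claim follows as $\eta\to0$. □

Our first application covers the tasks of EFP, as well as any number of binary tasks. In particular, it applies to every fixed recalibration of the EFP estimates that preserves consistency.

**Theorem 2.** *Let $\beta=1$. A consistent reduction in which each task reveals at most one label has $\rho\ge 2/9-o(1)$ as $m\to\infty$.*

*Proof.* Let $P$ be the product distribution with all marginals $1/4$. Let $R$ put mass $3/4$ on the empty set and $1/4$ on the full set. For $|h|=k\ge1$,

$$U_P(h)=\tfrac k2\,\mathbb E\frac1{k+1+S},\qquad S\sim\mathrm{Bin}(m-1,1/4).$$

This increases in $k$. At $k=m$ it equals $\mathbb E_P[2s_Y/(m+s_Y)]$, which is at most $2/5$ by Jensen's inequality and tends to $2/5$. Thus $U_Q(h)\le\frac25(1-\alpha)+\frac\alpha4$ for nonempty $h$, while $U_Q(\emptyset)\ge\frac{3\alpha}4$. For $\alpha>4/9$, it follows that $\mathcal B(Q)=\{\emptyset\}$. Since $\operatorname{reg}_P(\emptyset)\to2/5$, Lemma 2 with $\alpha\downarrow4/9$ gives the result. □

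We now show that any sufficiently large uncovered set causes regret. Put

$$n_0=\lceil4+2b\rceil,\qquad \tau=\frac b{8(1+b)^3}.$$

**Theorem 3.** *If a consistent reduction leaves a set of $n\ge n_0$ labels uncovered, then $\rho\ge\tau^{3n}$. In particular, for $m\ge n_0$, a consistent reduction with $\rho=0$ contains a task that reveals all labels and has at least $2^m$ classes.*

*Proof.* Let the uncovered set be $I=\{1,\dots,n\}$, and let $I'=I\setminus\{1\}$. Let $P$ be the product distribution with marginal $1-\tau$ on $I'$, marginal $0$ outside $I$, and a marginal $p\in[\tau,1-\tau]$ on label $1$. We will choose $p$ so that $I$ is slightly better than $I'$, and then reverse their order by a parity perturbation.

For $j\notin h$, we have the identity

$$F(y,h\cup\{j\})-F(y,h)=\frac{(1+b)y_j-F(y,h)}{bs_y+|h|+1}.\tag{5}$$

Suppose that $h\subset I$ and that label $j$ has marginal $1-\tau$. Condition on the other labels, and put $d=b(s_y-y_j)+|h|+1\in[1,(1+b)n]$. Since $d+b\le(1+b)d$ and $b/(1+b)\ge8\tau$, the expectation of (5) is at least

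$$\frac{(1-\tau)b}{d+b}-\frac\tau d\ \ge\ \frac{2\tau}{(1+b)n}\ \ge\ \delta:=\frac{\tau^{2n}}{8(1+b)}.\tag{6}$$

Hence $G(p)=U_P(I)-U_P(I')$ satisfies $G(1-\tau)\ge\delta$. On the other hand, $U_P(I')\ge(1-\tau)(n-1)/n\ge1/2$, so (5) gives

$$G(\tau)\le\frac{(1+b)\tau}n-\frac1{2(1+b)n}<0 .$$

We may therefore choose $p$ with $G(p)=\delta$. Every proper subset of $I$ now has $P$-regret at least $\delta$. Indeed, we can add its missing labels from $I'$ and then, if necessary, label $1$, and each step gains at least $\delta$.

Let $\chi(y)=(-1)^{s_y}$ for $y\subseteq I$ and $\chi(y)=0$ otherwise. Set $R=P-\tau^n\chi$. This is a distribution, because $P(y)\ge\tau^n$ for $y\subseteq I$. It agrees with $P$ on every set that does not contain $I$, and thus on every covered set.

For $h\subseteq I$ with $|h|=k\ge1$, we have $\sum_y\chi(y)F(y,h)=-\varphi(k)$, where partial fractions give

$$\varphi(k)=(1+b)k\sum_{j=0}^{n-1}\binom{n-1}j\frac{(-1)^j}{k+b+jb}=\frac{(1+b)\,k\,(n-1)!\,b^{n-1}}{\prod_{j=1}^n(k+jb)} .$$

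From $n!\ge(n/e)^n$ we obtain $\varphi(n)\ge\bigl(b/(e(1+b))\bigr)^n\ge\tau^n$. Moreover, since $n\ge4+2b$,

$$\frac{\varphi(n-1)}{\varphi(n)}=\Bigl(1-\frac1n\Bigr)\prod_{j=1}^n\Bigl(1+\frac1{n-1+jb}\Bigr)\ge\Bigl(1-\frac1n\Bigr)\frac{2+b}{1+b}\ge1+\frac1{2(1+b)} .$$

For $Q=(P+R)/2$, it follows that

$$U_Q(I')-U_Q(I)=-\delta+\frac{\tau^n}2\bigl(\varphi(n-1)-\varphi(n)\bigr)\ge\delta .$$

Labels outside $I$ never occur under $Q$, so no Bayes prediction contains them. Thus $\mathcal B(Q)$ consists of proper subsets of $I$, and Lemma 2 gives $\rho\ge\delta/2\ge\tau^{3n}$. □

The regret in Theorem 3 can be exponentially small. It becomes almost maximal under a slight change of the model, which reflects the common practice of collecting only examples with at least one label. Let $P_x^+$ be $P_x$ conditioned on $Y\ne\emptyset$. The negative log-likelihood of this model is still convex and uses only $m$ scores.

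**Theorem 4.** *Let $m\ge3$, and consider a consistent reduction in which each task has fewer than $2^m-1$ classes. For every $\delta>0$, there is a finitely supported distribution of $X$ such that, with $Y\sim P_X^+$, the Bayes classifier has expected $F_\beta$-measure at least $1-\delta$, while that of the reduction is eventually at most $\frac{1+b}{m+b}+\delta$ along every minimizing sequence.*

*Proof.* Let $\nu$ put mass $1/L$ on the origin and divide the rest equally among the points $L(2e_i-\mathbf 1)$. Its support affinely spans $\mathbb R^m$. As $L\to\infty$, the Bayes utility under $\nu$ tends to $1$, and $Q=\mathbb E_\nu P_X^+$ tends to the uniform distribution on singletons. Under the latter, a prediction of size $k$ has utility $(1+b)k/(m(k+b))$. For large $L$, the full set is thus the unique element of $\mathcal B(Q)$, and its utility is close to $(1+b)/(m+b)$.

It remains to make each task's fit tend to the constant $KQ$. Classes produced only by $\emptyset$ receive vanishing probability along minimizing sequences, so we delete them. We then repeat the proof of Lemma 1 with $q^\circ=KQ$, adding the point $-n^2\mathbf 1$ to the support of $\omega_n$. This gives (3), and it gives (4) for all nonempty $y$.

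At the added point, each singleton is a mode of $P_x^+$ and has probability at least $2^{-m}$. By the argument used for (4), a class produced by $\{i\}$ maximizes $-w_c\cdot\mathbf 1$ over all classes. Its value is $-\lambda_i$, so all $\lambda_i$ are equal. Since there are fewer than $2^m-1$ classes, two distinct nonempty vectors produce a common class. By (4), some $\lambda_i$ is zero, and hence all are. Every limit model is therefore constant in $x$, and (3) forces it to equal $KQ$.

For large $n$, the reduction thus eventually predicts the full set on the support of $\nu$. The remaining instances have mass $1/n$. □

The distribution in this proof depends on the reduction only through a lower bound on $n$. One distribution therefore defeats any finite collection of such reductions simultaneously.

## 6. Size versus Regret

We return to independent logistic labels and show that the bound of Theorem 3 has the right form. Let $\gamma_r$ be the supremum of

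$$\Bigl|\Pr(E_1\cap\dots\cap E_n)-\prod_i\Pr(E_i)\Bigr|$$

over all finite families of $r$-wise independent events. Taking $r+1$ uniform bits conditioned on even parity shows that $\gamma_r>0$. Its exponential decay is known (Even et al., 1992). We recall the argument to obtain the explicit bound

$$\gamma_r\le4e^{-r/6}.\tag{7}$$

Let $\mu=\sum_i\Pr(E_i^c)$. By the Bonferroni inequalities, both quantities being compared lie between the same inclusion–exclusion sums of orders $r-1$ and $r$. These sums differ by at most $\mu^r/r!$, which is at most $2^{-r}$ if $\mu\le r/6$. If $\mu>r/6$, apply this to a subfamily whose sum lies in $(r/6-1,r/6]$. Both quantities are then at most $e^{1-r/6}+2^{-r}$, which proves (7).

For reductions of polynomial size, $\gamma_r$ determines the best linear regret up to a factor that depends only on $\beta$.

**Theorem 5.** *Let $r\ge2$.*

*(a) For $m\ge r$, there is a consistent reduction of size $m^2+m+2+2^r\binom mr$ with $\rho\le3(1+b)\gamma_r$.*

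*(b) For fixed $r$, every sequence of consistent reductions of size $o(m^{r+1})$ satisfies $\liminf_{m\to\infty}\rho\ge\gamma_r/8$.*

*Proof.* (a) For a distribution $R$, let $R^\times$ be the product of its marginals, and let $\Delta(R)=\max_{|A|=r}\|R_A-R_A^\times\|_1$. We first show that

$$\Delta(R)=0\quad\Longrightarrow\quad\max_h|U_R(h)-U_{R^\times}(h)|\le(1+b)\gamma_r.\tag{8}$$

For $h=\emptyset$, this follows from the definition of $\gamma_r$. For $|h|=k\ge1$, write

$$F(y,h)=(1+b)\sum_{i\in h}\int_0^1t^{k-1}\,y_i\prod_jt^{by_j}\,dt .$$

The factor $y_i\prod_jt^{by_j}$ has the form $\prod_j\psi_j(y_j)$ with $0\le\psi_j\le1$. Its expectation is the probability that all events $\{V_j\le\psi_j(Y_j)\}$ occur, where the $V_j$ are independent and uniform on $[0,1]$. These events are $r$-wise independent, so the expectations under $R$ and $R^\times$ differ by at most $\gamma_r$. Summing and integrating gives (8).

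Put $\varepsilon=3(1+b)\gamma_r$. By (8) and compactness, there is $\delta>0$ such that $\Delta(R)\le\delta$ implies $\max_h|U_R(h)-U_{R^\times}(h)|<\varepsilon/2$.

We add to EFP the tasks $c=y_A$ for all $|A|=r$, as in labelset ensembles (Tsoumakas & Vlahavas, 2007). Let $q_A$ be their outputs. Form a product distribution $\hat P$ by reading each marginal from one fixed $q_A$, and let $\hat h$ be the EFP prediction. The decoder returns $\hat h$ unless

$$\max_A\|q_A-\hat P_A\|_1<\delta\quad\text{and}\quad\operatorname{reg}_{\hat P}(\hat h)>\varepsilon,\tag{9}$$

in which case it returns an element of $\mathcal B(\hat P)$.

Suppose that all outputs tend to their true values under some $R$. Then $\hat P\to R^\times$, and eventually $\hat h\in\mathcal B(R)$. If $\Delta(R)>\delta$, the first condition in (9) eventually fails. Otherwise $\operatorname{reg}_{R^\times}(\hat h)<\varepsilon$, and the second eventually fails. The reduction is thus consistent.

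Under an independent logistic distribution, the added tasks are well specified. Hence $\hat P$ tends to the true conditional distribution, and the first condition in (9) eventually holds. The returned prediction then has $\hat P$-regret at most $\varepsilon$, so $\rho\le\varepsilon$.

(b) Fix $0<\lambda<1$. Choose $r$-wise independent bits $Z_i$ with means $p_i$ such that $\Pr(Z=0)=z+d$, where $z=\prod_i(1-p_i)$ and $|d|\ge\lambda\gamma_r$. Necessarily $z>0$.

We first make the marginals small. Replace each $Z_i$ by a block of $M$ independent bits with mean $1-(1-p_i)^{1/M}$, conditioned on their disjunction being $Z_i$. The blocks are drawn independently given $Z$. The resulting distribution $R'$ is $r$-wise independent, and its largest marginal $\eta$ tends to zero as $M\to\infty$. With $P'=(R')^\times$, we have $P'(\emptyset)=z$ and $R'(\emptyset)=z+d$.

Let $S$ be the number of ones, $\mu$ its mean, and

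$$u=\mathbb E_{P'}\frac{1+b}{1+b+bS}\ \ge\ \mathbb E_{P'}\frac1{1+S}\ \ge\ \frac1{1+\mu}.$$

Under either distribution, pairwise independence gives $\mathbb ES^2\le\mu+\mu^2$. The Cauchy–Schwarz inequality then gives $\Pr(S=0)\le1/(1+\mu)$. Thus both $z$ and $z+d$ lie in $[0,u]$, and $z/2\le z+\lambda d/2\le u\le1$. Define $p$ by

$$pu=(1-p)(z+\lambda d/2),$$

so that $z/4\le p\le1/2$.

Add a label $*$ with marginal $p$. Under $P$, the other labels follow $P'$ independently of it. Under $R$, they follow $P'$ if $Y_*=1$ and $R'$ if $Y_*=0$. Then $P$ and $R$ agree on all sets of at most $r$ labels. For $Q=(P+R)/2$, we have $U_P(\{*\})=U_Q(\{*\})=pu$ and

$$U_P(\emptyset)-pu=-(1-p)\frac{\lambda d}2,\qquad U_Q(\emptyset)-pu=(1-p)\frac{(1-\lambda)d}2 .$$

Hence $P$ and $Q$ rank $\emptyset$ and $\{*\}$ in opposite orders.

Consider any other prediction under $Q$. In (1), its labels other than $*$ contribute at most $(1+b)\eta$. Label $*$ contributes at most

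$$p\,\mathbb E_{P'}\frac{1+b}{2+b+bS}\le pu-\frac{pz}{2+b}.$$

Since $pz\ge z^2/4$, such predictions are worse than $\{*\}$ for large $M$. The unique element of $\mathcal B(Q)$ then has $P$-regret at least $(1-p)\lambda|d|/2\ge\lambda^2\gamma_r/4$.

This construction uses a number $n$ of labels that does not depend on $m$. By (2), a uniformly random set of $n$ labels contains a covered set of size $r+1$ with probability at most $o(m^{r+1})\binom n{r+1}/\binom m{r+1}=o(1)$. For large $m$, we can thus place the construction on a set that meets every covered set in at most $r$ labels. We set all other labels to zero, which leaves the preceding estimates valid. Lemma 2 gives $\rho\ge\lambda^2\gamma_r/8$, and we let $\lambda\to1$. □

Let $N(m,\varepsilon)$ be the least size of a consistent reduction with $\rho\le\varepsilon$.

**Theorem 6.** *For $m\ge n_0$, we have $N(m,0)=2^m$. Uniformly over $m\ge n_0$ and $0<\varepsilon<\tau^{3n_0}$,*

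$$\log N(m,\varepsilon)=\Theta\Bigl(\ell\log\frac{em}\ell\Bigr),\qquad\ell=\min\{m,\log(1/\varepsilon)\}.$$

*Proof.* The first claim follows from Theorem 3 and the label powerset method.

For the lower bound, let $n\le m$ be the largest integer with $\tau^{3n}>\varepsilon$. Then $n_0\le n\le\ell$ and $n=\Theta(\ell)$. By Theorem 3, all sets of $n$ labels are covered, and so are their subsets. By (2), $N\ge\max\{2^n,(m/n)^n\}$, which gives $\log N\ge\frac n3\log(em/n)\ge\frac n3\log(em/\ell)$.

For the upper bound, let $r=\lceil6\log(12(1+b)/\varepsilon)\rceil$. If $r\ge m$, then $\ell=\Theta(m)$, and the label powerset method suffices. Otherwise $\ell\le r=O(\ell)$, and Theorem 5(a) with (7) gives $N\le m^2+m+2+(2em/r)^r$. The claim follows because $\ell\log(em/\ell)\ge\log(em)$. □

## 7. A Reduction of Quadratic Size with Filtering

Every task considered so far uses all examples. We now show that the lower bounds on linear regret disappear if a task may select its examples according to their labels.

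We add $m^2$ binary tasks to EFP. For $1\le i\le m$ and $0\le t<m$, task $(i,t)$ predicts $y_i$ and is trained only on the examples with $s_y-y_i=t$. Conditioning on the remaining labels in this way follows the idea of pseudo-likelihood (Besag, 1975). Let $q_{it}$ be the estimated probability that $y_i=1$.

Let $\hat\theta=(\pi_0,(p_{is}))$ now denote the EFP estimates. Put $p_{i0}=0$ and $\pi_s=\frac1s\sum_ip_{is}$ for $s\ge1$. For true probabilities, $\pi_s=P(s_Y=s)$, and the following equations hold for all $i$ and $t$:

$$\sum_{s=0}^m\pi_s=1,\qquad p_{im}=\pi_m,\qquad(1-q_{it})\,p_{i,t+1}=q_{it}\,(\pi_t-p_{it}).\tag{10}$$

Indeed, $p_{i,t+1}$ and $\pi_t-p_{it}$ are the probabilities of a positive and a negative example of task $(i,t)$.

Let $d_1=\max_{i,t}|q_{it}-q_{i0}|$, and let $d_2$ be the largest absolute violation of (10). Let $\tilde\theta$ be the parameter vector of the product distribution with marginals $q_{i0}$. The decoder applies GFM to $\tilde\theta$ if $d_1\le d_2$, and to $\hat\theta$ otherwise. The method has $3m^2+m+2$ classes in total.

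**Theorem 7.** *This method is consistent: for every $P$, if the conditional logistic risks of all tasks tend to their infima, its predictions eventually lie in $\mathcal B(P)$. With linear models, its regret tends to zero along every minimizing sequence for every independent logistic distribution.*

*Proof.* We first show that $d_1=d_2=0$ implies $\hat\theta=\tilde\theta$. Write $q_i=q_{i0}$, $G(z)=\sum_s\pi_sz^s$ and $G_i(z)=\sum_sp_{is}z^s$. The definition of $\pi_s$ and (10) give

$$zG'=\sum_iG_i,\qquad(1-q_i+q_iz)\,G_i=q_iz\,G,\qquad G(1)=1 .$$

For $z>0$, it follows that $G'=G\sum_iq_i/(1-q_i+q_iz)$. Hence

$$G=\prod_i(1-q_i+q_iz),\qquad G_i=q_iz\prod_{j\ne i}(1-q_j+q_jz).$$

These are the generating functions of the product distribution, so $\hat\theta=\tilde\theta$. Since all outputs lie in a compact set, we conclude that

$$d_1,d_2\to0\quad\Longrightarrow\quad\|\hat\theta-\tilde\theta\|\to0.\tag{11}$$

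Suppose now that the conditional risks under $P$ tend to their infima. Then $\hat\theta\to\theta(P)$, and $q_{it}$ tends to its true value whenever $P(s_Y-Y_i=t)>0$. If this probability is zero, both sides of the last equation in (10) tend to zero. Thus $d_2\to0$. Along the steps at which $\tilde\theta$ is selected, also $d_1\to0$. By (11), the vector passed to GFM tends to $\theta(P)$.

Under an independent logistic distribution, conditioning on $s_Y-Y_i=t$ does not change the distribution of $Y_i$ given $x$, and this event has positive probability at every $x$. The added tasks are therefore well specified, so $d_1\to0$ and $\tilde\theta\to\theta(P(\cdot\mid x))$. Along the steps at which $\hat\theta$ is selected, also $d_2\to0$. By (11), the vector passed to GFM again tends to the true one. □

The total loss of this method is convex in its $O(m^2)$ scores. For $\beta=1$, this order is optimal, since every consistent convex surrogate needs $\Omega(m^2)$ scores (Zhang, 2026).

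## 8. Conclusion

We analyzed how far the reduction of $F_\beta$-measure maximization to multinomial regression can be improved when its models are linear. For $m\ge4+2\beta^2$, a reduction that only relabels examples needs $2^m$ classes to combine the consistency of EFP with the optimality of LFP on independent logistic labels. For a small fixed regret $\varepsilon$ and large $m$, it needs $m^{\Theta(\log(1/\varepsilon))}$ classes. Filtering the examples provides both guarantees at quadratic size.

Our results concern infinite sample performance. The bounds on linear regret assume a decoder fixed before training, so they do not cover a choice between LFP and EFP on validation data. The general lower bounds also use rare instances with large log-odds. Theorem 1 shows that EFP can fail without distant instances, but it remains open whether the bound $2^m$ persists when the log-odds are bounded by a constant.

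## References

Ben-David, S., Loker, D., Srebro, N., and Sridharan, K. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

Besag, J. Statistical analysis of non-lattice data. *The Statistician*, 24, 1975.

Cramer, J. S. and Ridder, G. Pooling states in the multinomial logit model. *Journal of Econometrics*, 47, 1991.

Dembczyński, K., Waegeman, W., Cheng, W., and Hüllermeier, E. An exact algorithm for F-measure maximization. In *NIPS*, 2011.

Dembczyński, K., Jachnik, A., Kotłowski, W., Waegeman, W., and Hüllermeier, E. Optimizing the F-measure in multi-label classification: Plug-in rule approach versus structured loss minimization. In *ICML*, 2013.

Even, G., Goldreich, O., Luby, M., Nisan, N., and Veličković, B. Approximations of general independent distributions. In *STOC*, 1992.

Long, P. and Servedio, R. Consistency versus realizable H-consistency for multiclass classification. In *ICML*, 2013.

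Mao, A., Mohri, M., and Zhong, Y. Multi-label learning with stronger consistency guarantees. arXiv:2407.13746, 2024.

Nowak-Vila, A., Bach, F., and Rudi, A. Sharp analysis of learning with discrete losses. In *AISTATS*, 2019.

Petterson, J. and Caetano, T. S. Reverse multi-label learning. In *NIPS*, 2010.

Petterson, J. and Caetano, T. S. Submodular multi-label learning. In *NIPS*, 2011.

Tsoumakas, G. and Vlahavas, I. Random k-labelsets: An ensemble method for multilabel classification. In *ECML*, 2007.

Waegeman, W., Dembczyński, K., Jachnik, A., Cheng, W., and Hüllermeier, E. On the Bayes-optimality of F-measure maximizers. *Journal of Machine Learning Research*, 15, 2014.

Zhang, M. Exact rank and convex calibration dimension lower bounds for the multi-label F1 loss. arXiv:2608.08399, 2026.

Zhang, M. and Agarwal, S. Bayes consistency vs. H-consistency: The interplay between surrogate loss functions and the scoring function class. In *NeurIPS*, 2020.

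Zhang, M., Ramaswamy, H. G., and Agarwal, S. Convex calibrated surrogates for the multi-label F-measure. In *ICML*, 2020.
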